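# On the Convergence of the TTL Approximation for a FIFO Cache under Bursty Renewal Request Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The TTL approximation replaces a cache of fixed size by a cache in which each content expires after a fixed time. Jiang, Nain and Towsley justified it for LRU under independent stationary request processes and asked for an extension to FIFO, where rigorous results have been confined to the independent reference model. We prove that the approximation is asymptotically exact for FIFO under independent renewal request processes with concave renewal functions. This class contains all inter-request distributions with decreasing hazard rate. The error in the aggregate hit probability vanishes as the cache size grows, uniformly over the number of contents, their popularities, their inter-request distributions within the class, and the initial state. Under a logarithmic moment condition, the error also vanishes uniformly over individual contents. The proof rests on an entropy inequality for a fluid model of the cache. Finally, we show that the LRU theorem does not carry over in full. There are nearly periodic request processes that satisfy its assumptions and have a unique FIFO characteristic time, yet the approximation fails for a FIFO cache that starts empty.

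## 1 Introduction

First-in first-out (FIFO) replacement is widely used because a cache hit requires no update of the cache state. As with the least recently used (LRU) policy, its performance is usually predicted through a time-to-live (TTL) cache. The timer, called the characteristic time, is chosen so that the mean occupancy of the TTL cache equals the given capacity. For LRU this approximation is due to Fagin [7] and was rediscovered by Che et al. [5]. Jiang, Nain and Towsley [12] proved it asymptotically exact for independent stationary and ergodic request processes under mild regularity conditions. They listed FIFO among the open directions.

Under the independent reference model (IRM), FIFO has a product-form stationary distribution [14] and the same hit probabilities as random replacement [11]. An approximation was proposed in [6], and the asymptotic justifications in [10, 17] go through the equivalence with random replacement. Both the product form and the equivalence are in general lost when requests exhibit temporal locality. For renewal requests, the relevant TTL cache was analyzed in [13] and used as a model of FIFO in [2, 9]. Recently, [18] extended the model to CLOCK-like policies and validated it by simulation. To our knowledge, asymptotic exactness for FIFO has not been proved beyond IRM.

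The argument used for LRU does not apply. The LRU eviction time is the time needed to see a given number of distinct contents, so its concentration follows from that of a sum of independent variables. The FIFO eviction time is the time needed to see a given number of *misses*, and these depend on earlier eviction times. A law of large numbers therefore yields only a nonlinear system with a state-dependent delay. The TTL approximation is an equilibrium of this system, and one must rule out persistent oscillations.

We make the following contributions. First, for independent renewal requests with concave renewal functions, we prove that the aggregate hit probability under FIFO is asymptotically that of the TTL cache. No assumption is made on popularity or on the ratio of cache size to catalog size. The class includes the hyperexponential and generalized Pareto models of temporal locality used in [9, 16]. Second, under a logarithmic moment condition, we prove convergence for every individual content, and we show that the eviction time concentrates at the characteristic time from any initial state. Third, we give nearly periodic stationary requests for which oscillations caused by a cold start persist and the approximation fails.

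Two ideas in the proof have classical sources. Bramson [3] used entropy to prove convergence for fluid models of FIFO queueing networks, and Kruzhkov [15] compared solutions of conservation laws with all constant solutions. The main new step is Lemma 5.3, which shows that the miss rate of each type of content fluctuates less than its eviction rate.

Section 2 describes the model and Section 3 summarizes the results. Section 4 derives asymptotic exactness from a concentration result for the miss count, which is proved in Sections 5 and 6. Section 7 gives the counterexample and Section 8 concludes.

## 2 Model and Background

We describe the requests in Section 2.1, the cache in Section 2.2 and the approximation in Section 2.3.

### 2.1 Content Request Process

A cache of integer size $C_n<n$ serves $n$ contents of unit size. Except in Section 7, requests for the contents form independent stationary renewal processes $N_{n,1},\dots,N_{n,n}$ on $\mathbb R$. The inter-request time of content $i$ has cdf $G_{n,i}$, with $G_{n,i}(0)=0$ and mean $1/\lambda_{n,i}\in(0,\infty)$. Let $\Lambda_n=\sum_i\lambda_{n,i}$. The popularity of content $i$ is $p_{n,i}=\lambda_{n,i}/\Lambda_n$.

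For a possibly defective cdf $G$, let $\bar G=1-G$, and let $U=\sum_{k\ge0}G^{*k}$ be its renewal function. Thus $U_{n,i}(t)$ is the mean number of requests for content $i$ in $[0,t]$, given a request at time $0$ and counting that request. The following lemma is proved in Appendix A.

**Lemma 2.1.** *Suppose $G(0)=0$ and $U$ is concave on $[0,\infty)$. Then $U(t)=1+\int_0^tu$ with $u\geq 0$ nonincreasing, $G$ has a density $g$, and $t/U(t)$ is strictly increasing. Moreover, for $h,\ell,t>0$ and $y\ge0$,*

$$u=g+u*g\ \text{ a.e.},\qquad \bar G+u*\bar G=1,\tag{1}$$

$$\min\{1,h\}\,U(t)\le U(ht)\le\max\{1,h\}\,U(t),\tag{2}$$

$$e^{1-U(t)}\le\bar G(t)\le 1/U(t),\tag{3}$$

$$\frac{\ell}{U(\ell)}\le\int_0^\ell\bar G(z)\,dz\le\frac{\ell+y}{U(y)}.\tag{4}$$

Content $i$ is requested in a given interval of length $\ell$ with probability $\hat G_{n,i}(\ell)=\lambda_{n,i}\int_0^\ell\bar G_{n,i}$. Let $Y_n(I)$ be the number of distinct contents requested in an interval $I$. It is a sum of independent Bernoulli variables, so its variance is at most its mean.

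### 2.2 FIFO Cache

On a miss the requested content is inserted, and if the cache is full the content inserted earliest is evicted. A hit changes nothing. The cache starts at time $0$ in an arbitrary state, which may depend on the requests up to time $0$ and on independent randomness.

Let $M_{n,i}$ be the point process of misses for content $i$, and let $M_n=\sum_iM_{n,i}$. We use two sample path properties.

* **(F1)** A content inserted at time $s$ is evicted by the $C_n$-th miss after $s$. All initial copies have left after $C_n$ misses.
* **(F2)** A content misses at most once in an interval $I$ unless at least $C_n$ other contents are requested in $I$. Also, $M_n(I)\ge Y_n(I)-C_n$.

The hit probabilities are

$$H^{\rm FIFO}_{n,i}=1-\lim_{t\to\infty}\frac{\mathbb E M_{n,i}(0,t]}{\lambda_{n,i}t},\qquad H_n^{\rm FIFO}=\sum_ip_{n,i}H_{n,i}^{\rm FIFO}.\tag{5}$$

The limit is taken along any sequence of times for which it exists for all $i$, and our results hold for every such choice. In a stationary regime, (5) gives the usual stationary hit probabilities.

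### 2.3 TTL Approximation

In a TTL cache without reset, a content is inserted on a miss and removed $T$ time units later. Each miss of content $i$ serves $U_{n,i}(T)$ requests on average, so [13]

$$H^{\rm TTL}_{n,i}(T)=1-\frac1{U_{n,i}(T)},\qquad H_n^{\rm TTL}(T)=\sum_ip_{n,i}H^{\rm TTL}_{n,i}(T).\tag{6}$$

By Little's law, content $i$ is present a fraction $K_{n,i}(T)=\lambda_{n,i}T/U_{n,i}(T)\leq 1$ of the time. A *FIFO characteristic time* is a solution $T_n$ of

$$K_n(T_n):=\sum_iK_{n,i}(T_n)=C_n.\tag{7}$$

The TTL approximation is $H_{n,i}^{\rm FIFO}\approx H_{n,i}^{\rm TTL}(T_n)$.

If all $U_{n,i}$ are concave, then $K_n$ increases strictly and continuously from $0$ to $n$, by Lemma 2.1 and the elementary renewal theorem. In that case $T_n$ exists and is unique.

## 3 Overview of Main Results

Section 3.1 lists the assumptions and Section 3.2 states the results.

### 3.1 Assumptions

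In all limits, $n\to\infty$ through some infinite set of integers and $C_n\to\infty$.

**Request processes.**

* **(R)** The request processes are independent stationary renewal processes, and every $U_{n,i}$ is concave on $[0,\infty)$.

Brown [4] proved that a distribution with nonincreasing hazard rate has a concave renewal function. Hence (R) covers all mixtures of exponential distributions with finite mean. These include the Pareto (Lomax) distributions, and the Gamma and Weibull distributions with shape parameter at most one. Different contents may have unrelated distributions.

**Popularity distribution.**

* **(P)** There is a constant $A>0$ such that, for all $n$,
$$\sum_{i=1}^nK_{n,i}(T_n)\log U_{n,i}(T_n)\le AC_n.$$

The numbers $K_{n,i}(T_n)/C_n$ sum to one, and $1-H_n^{\rm TTL}(T_n)=C_n/(\Lambda_nT_n)$. By Jensen's inequality, the left side of (P) is therefore at most $-C_n\log(1-H_n^{\rm TTL}(T_n))$. So (P) holds whenever the predicted miss probability is bounded away from zero. Example 4.3 verifies (P) for Zipf's law with any exponent, under the cache size and distributional assumptions of [12].

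### 3.2 Main Results

The first result needs no assumption on popularity.

**Result 1 (Proposition 4.4).** *For every $\delta>0$ there is a $C_0$, depending only on $\delta$, such that every system with $C_n\ge C_0$ that satisfies (R) has*

$$\left|H_n^{\rm FIFO}-H_n^{\rm TTL}(T_n)\right|\le\sum_ip_{n,i}\left|H^{\rm FIFO}_{n,i}-H^{\rm TTL}_{n,i}(T_n)\right|\le\delta.$$

The second result covers each content, however unpopular.

**Result 2 (Proposition 4.2).** *Under (R) and (P),*

$$\max_{1\le i\le n}\left|H^{\rm FIFO}_{n,i}-H^{\rm TTL}_{n,i}(T_n)\right|\to0.$$

The last result shows that (R) cannot be replaced by the assumptions that suffice for LRU.

**Result 3 (Proposition 7.1).** *There are independent stationary and ergodic request processes that satisfy the assumptions of the LRU convergence theorem of [12] and have a unique FIFO characteristic time, such that, for an initially empty cache,*

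$$\liminf_{n\to\infty}\left(H_n^{\rm FIFO}-H_n^{\rm TTL}(T_n)\right)>0.$$

## 4 Asymptotic Exactness

The following proposition says that, after a warm-up of a bounded number of characteristic times, misses occur at a nearly constant rate $C_n/T_n$. By (F1), the time that a content spends in the cache is then close to $T_n$. The proof occupies Sections 5 and 6.

**Proposition 4.1.** *Assume (R) and (P). For all $\delta,y>0$ there are $n_0$ and $R$ such that, for all $n\ge n_0$, all $t\ge RT_n$, all initial states and all $i$,*

$$\mathbb P\Big[\,\big|M_n(t,t+yT_n]-yC_n\big|>\delta C_n\ \Big|\ N_{n,i}\Big]\le\delta\quad\text{a.s.}\tag{8}$$

The conditioning lets us apply (8) at the request times of content $i$. This gives the next proposition, proved in Section 4.1.

**Proposition 4.2.** *Under (R) and (P), $\max_i|H^{\rm FIFO}_{n,i}-H^{\rm TTL}_{n,i}(T_n)|\to0$, uniformly over initial states.*

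**Example 4.3.** Assume (R), and let $p_{n,i}\propto i^{-\alpha}$ with $\alpha\ge0$. As in [12], suppose that $\bar G_{n,i}(t)\ge\bar\Psi(\lambda_{n,i}t)$ for a fixed continuous cdf $\Psi$ on $[0,\infty)$ with mean $m_\Psi>0$, and that $C_n\le\beta_1n$ with $\beta_1<m_\Psi$. For a single scale family, any $\beta_1<1$ is allowed. We verify (P).

Put $x_i=\lambda_{n,i}T_n$. Then $U_{n,i}(T_n)\le U_\Psi(x_i)\le b(1+x_i)$ for a constant $b$. Fix $\kappa\in(1/m_\Psi,1/\beta_1)$ and let $j=\lceil\kappa C_n\rceil$, so that $j\le n$ for large $n$. Choose $x_0$ such that $x/U_\Psi(x)>1/\kappa$ for $x\ge x_0$.

If $x_j\ge x_0$, the first $j$ terms of (7) would exceed $C_n$. Hence $x_j<x_0$, and $x_i\le x_0\max\{1,(j/i)^\alpha\}$ for all $i$. Since $K_{n,i}\le1$, the left side of (P) is at most

$$C_n\log\big(b(1+x_0)\big)+\alpha\sum_{i\le j}\log(j/i)\le C_n\log\big(b(1+x_0)\big)+\alpha j=O(C_n).$$

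Thus Proposition 4.2 applies for every $\alpha\ge0$, with $C_n$ linear or sublinear in $n$.

For the aggregate hit probability, (P) can be dropped. The proof is in Section 4.2.

**Proposition 4.4.** *For every $\delta>0$ there is a $C_0$ such that, for all $n>C_n\ge C_0$, all request processes satisfying (R) and all initial states,*

$$\sum_ip_{n,i}\left|H^{\rm FIFO}_{n,i}-H^{\rm TTL}_{n,i}(T_n)\right|\le\delta.$$

Enlarging a FIFO cache can increase the number of misses, which is known as Belady's anomaly [1]. Under (R) its effect on the hit probability vanishes for large caches.

**Corollary 4.5.** *Assume (R), and let $\delta$ and $C_0$ be as in Proposition 4.4. Increasing the cache size from $C\ge C_0$ to any $C'\in(C,n)$ lowers the aggregate hit probability by at most $2\delta$.*

*Proof.* The characteristic time increases with the cache size, and $H_n^{\rm TTL}$ is nondecreasing. ∎

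In the proofs we often omit the index $n$.

### 4.1 Proof of Proposition 4.2

Choose the unit of time so that $T_n=1$, and fix $\delta\in(0,1/2)$. Call a request for content $i$ at time $s>2$ *good* if

$$M(s,s+1-\delta]<C\quad\text{and}\quad M(s-1-\delta,s]\ge C.$$

Call all other requests *bad*. Apply Proposition 4.1 with tolerance $\delta/2$ and $y=1\pm\delta$. For large $n$ and every $i$, the expected number of bad requests for $i$ in $(0,t]$ is at most $\lambda_i(R+2+\delta t)$.

Consider a miss of content $i$ at time $s$. Hits do not change the cache, so the eviction time of this copy is a function of the state at time $s$ and of later requests for the *other* contents. Given these, the requests for $i$ from time $s$ onward form a renewal process started at $s$.

The intervals $[s,s+1-\delta]$ that belong to copies staying longer than $1-\delta$ are disjoint, and each contains $U_i(1-\delta)$ requests for $i$ on average. Every other miss is bad. Therefore

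$$\mathbb EM_i(0,t]\le\frac{\lambda_i(t+1)}{U_i(1-\delta)}+\lambda_i(R+2+\delta t).$$

Conversely, by (F1) every good request lies in $[s,s+1+\delta]$ for some miss $s$ of content $i$. Therefore

$$\lambda_it-\lambda_i(R+2+\delta t)\le U_i(1+\delta)\,\mathbb EM_i(0,t].$$

Divide by $\lambda_it$, let $t\to\infty$ and use (2). We obtain

$$\frac{1-\delta}{(1+\delta)U_i(1)}\le1-H_i^{\rm FIFO}\le\frac1{(1-\delta)U_i(1)}+\delta.$$

By (6), the error is at most $3\delta$ for all $i$. ∎

### 4.2 Proof of Proposition 4.4

Suppose the claim fails along a sequence of systems with $C_n\to\infty$. Pass to a subsequence on which $\mu_n:=1-H_n^{\rm TTL}(T_n)=C/(\Lambda T_n)$ converges. If the limit is positive, then (P) holds and Proposition 4.2 gives a contradiction. So assume $\mu_n\to0$. It suffices to show that $1-H_n^{\rm FIFO}\to0$ as well.

Fix $h\ge1$, and put $\ell=hC/\Lambda$ and $\bar Y=\sum_i\hat G_i(\ell)$. We claim that $\bar Y\le(1-\gamma)C$ for large $n$, where $\gamma=e^{-8h}/3$. We may assume $\bar Y\ge C/2$. By (2) and (3),

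$$\hat G_i(2\ell)-\hat G_i(\ell)\ge\lambda_i\ell\,\bar G_i(2\ell)\ge\hat G_i(\ell)\,e^{-2U_i(\ell)}.$$

By (4) with $y=\ell$, we have $\sum_i\hat G_i(\ell)U_i(\ell)\le2\Lambda\ell\le4h\bar Y$. Jensen's inequality, followed by (4) with $y=T_n$, gives

$$(1+e^{-8h})\bar Y\le\sum_i\hat G_i(2\ell)\le\Big(1+\frac{2\ell}{T_n}\Big)C=(1+2h\mu_n)C.$$

This proves the claim.

Let $I\subset(0,\infty)$ be an interval of length $\ell$. By (F2), independence and Chebyshev's inequality,

$$\mathbb EM(I)\le\bar Y+\Lambda\ell\,\mathbb P[Y(I)\ge C]\le C+\frac{\Lambda\ell}{\gamma^2C}.$$

Hence $1-H_n^{\rm FIFO}\le1/h+1/(\gamma^2C)$. Let $n\to\infty$ and then $h\to\infty$. ∎

## 5 The Fluid Model

This section is deterministic. Time is measured in units of $T_n$ and numbers of contents in units of $C_n$.

Let $(\Theta,\rho)$ be a $\sigma$-finite measure space of content *types*, where $\rho$ measures request rate. Type $\theta$ has a possibly defective cdf $G_\theta$, measurable in $\theta$, with $G_\theta(0)=0$ and concave renewal function $U_\theta$. Put $c_\theta=1/U_\theta(1)$ and assume

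$$\int c_\theta\,d\rho=1,\qquad\int c_\theta\log(1/c_\theta)\,d\rho<\infty.\tag{9}$$

These conditions correspond to (7) and (P).

A *fluid path* consists of a measurable function $m_\theta(t)\in[0,1]$ on $\Theta\times\mathbb R$ and a nondecreasing function $\psi$ on $\mathbb R$. We require $\tau(t):=t-\psi(t)$ to lie in an interval $[\epsilon,L]$ with $0<\epsilon\le1\le L$, and

$$m_\theta(t)+\int_{\psi(t)}^tm_\theta(s)u_\theta(t-s)\,ds=1\quad\text{for a.e. }(\theta,t),\tag{10}$$

$$\int_{\psi(t)}^tw(s)\,ds=1\quad\text{for all }t,\qquad\text{where }w(s):=\int m_\theta(s)\,d\rho.\tag{11}$$

Here $m_\theta(t)$ is the fraction of type $\theta$ requests at time $t$ that miss, and $\psi(t)$ is the insertion time of the oldest cached content. Equation (10) says that each request either misses or is served by a copy inserted after $\psi(t)$. Equation (11) says that the cache is full.

**Proposition 5.1.** *Every fluid path has $\tau\equiv1$ and $w=1$ a.e.*

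The proof compares the entropy of the evicted flow with that of the missed flow. A FIFO queue releases the types in the proportions in which they entered, so the two entropies agree up to boundary terms. Concavity of the renewal functions, however, forces a loss of entropy between eviction and miss unless the path is in equilibrium.

### 5.1 Proof of Proposition 5.1

We need three lemmas. Statements about a single type hold for $\rho$-a.e. $\theta$, and in them we omit the index $\theta$. For $s\le t$ define

$$a(s,t)=\mathbf 1\{s>\psi(t)\}\Big[m(s)+\int_{\psi(t)}^sm(z)u(s-z)\,dz\Big].\tag{12}$$

This is the fraction of requests at time $s$ whose copy is still cached at time $t$. For a.e. $s$, it decreases in $t$ from $a(s,s)=1$. Fubini's theorem and (1) give

$$\int_{-\infty}^ta(s,t)\bar G(t-s)\,ds=x(t):=\int_{\psi(t)}^tm(s)\,ds,\qquad\int_{-\infty}^ta(s,t)g(t-s)\,ds=1-m(t),\tag{13}$$

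where the second identity holds for a.e. $t$.

**Lemma 5.2.** *We have $x_\theta\le(L+1)c_\theta$, and $m_\theta\ge\bar G_\theta(L)>0$ a.e. The map $\psi$ is an increasing bijection. Both $\psi$ and $\varphi:=\psi^{-1}$ are locally absolutely continuous. The eviction rate $r_\theta(t):=m_\theta(\psi(t))\psi'(t)$ satisfies, a.e.,*

$$x_\theta'=m_\theta-r_\theta,\qquad\psi'(t)=\frac{w(t)}{w(\psi(t))},\qquad\frac{r_\theta(t)}{w(t)}=\frac{m_\theta(\psi(t))}{w(\psi(t))}.\tag{14}$$

*Proof.* The bounds follow from (13), (3), (4) and $a(s,t)\le\mathbf 1\{t-s<L\}$. Thus $w$ is bounded below by a positive constant, and it is locally integrable by (11). A primitive $W$ of $w$ therefore has a Lipschitz inverse. By (11), $\psi=W^{-1}(W-1)$ and $\varphi=W^{-1}(W+1)$. Differentiation gives (14). ∎

We now compare a single type with the TTL caches of all timer values. For $c\in(1/U(\infty),1)$, let $T_c$ be the unique solution of $cU(T_c)=1$. The pair $m\equiv c$, $\psi(t)=t-T_c$ solves (10). For this pair, (12) becomes

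$$a_c(s,t)=c\,U(T_c-y)\,\mathbf 1\{y<T_c\},\qquad y:=t-s.$$

Write $z_\pm=\max\{\pm z,0\}$, and let

$$\Delta=a_c-a,\qquad S_c^\pm(t)=\int_{-\infty}^t\Delta_\pm(s,t)\bar G(t-s)\,ds.$$

Finally, put $b(t)=1/U(\tau(t))$ and, for every $c>0$,

$$d_c=(r-c)_+\mathbf 1\{b\le c\}+(r-c)_-\mathbf 1\{b>c\}.$$

**Lemma 5.3.** *For $c\in(1/U(\infty),1)$, $t_1<t_2$ and either choice of sign,*

$$S_c^\pm(t_2)+\int_{t_1}^{t_2}\Big[(m-c)_\pm+\bar G(T_c)\,d_c\Big]dt\le S_c^\pm(t_1)+\int_{t_1}^{t_2}(r-c)_\pm\,dt.\tag{15}$$

*Proof.* For a.e. $s$, the function $t\mapsto\Delta(s,t)$ vanishes at $t=s$, is right-continuous and has total variation at most $2$. It is absolutely continuous apart from an upward jump at $t=\varphi(s)$ and a downward jump at $t=s+T_c$, which may coincide. Its derivative is

$$\partial_t\Delta=r(t)\,u(\tau(t)-y)\mathbf 1\{y<\tau(t)\}-c\,v(y),\qquad v(y):=u(T_c-y)\mathbf 1\{y<T_c\}.$$

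Let $E=\{t:\tau(t)<T_c\}=\{t:b(t)>c\}$. We claim that, as measures in $t$,

$$d_t\Delta_+\le(r-c)_+\,v(y)\,dt\ \text{ off }E,\qquad d_t\Delta_-\le(r-c)_-\,v(y)\,dt\ \text{ on }E.\tag{16}$$

First let $t\notin E$. If $\Delta>0$, then $a_c>0$, so $y<T_c\le\tau(t)$. Since $u$ is nonincreasing, $u(\tau(t)-y)\le v(y)$, and hence $\partial_t\Delta\le(r-c)v(y)$. If $\Delta$ jumps upward at $t$, then $y=\tau(t)\ge T_c$. In that case $a(s,t)=a_c(s,t)=0$, so $\Delta_+$ does not jump upward.

Now let $t\in E$. If $\Delta<0$, then $a>0$, so $y<\tau(t)<T_c$. Then $u(\tau(t)-y)\ge v(y)$, and hence $-\partial_t\Delta\le(c-r)v(y)$. If $\Delta$ jumps downward at $t$, then $y=T_c>\tau(t)$. Again $a(s,t)=a_c(s,t)=0$, so $\Delta_-$ does not jump upward. This proves (16).

For $f\in\{\Delta,\Delta_+,\Delta_-\}$ and a bounded Borel set $J$, put

$$I_f(J)=\int_{\mathbb R} ds\int_{J\cap(s,\infty)}\bar G(t-s)\,d_tf(s,t).$$

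Only a bounded range of $s$ contributes, so $I_f$ is a finite signed measure on each bounded interval. For $J=(t_1,t_2]$, the product rule gives

$$\Big[\int_{-\infty}^t f(s,t)\bar G(t-s)\,ds\Big]_{t=t_1}^{t=t_2}=I_f(J)-\int_J\int_{-\infty}^t f(s,t)g(t-s)\,ds\,dt.\tag{17}$$

By (13), $\int\Delta\bar G\,ds=cT_c-x(t)$ and $\int\Delta g\,ds=m(t)-c$. Taking $f=\Delta$ in (17) and using (14), we get $I_\Delta(J)=\int_J(r-c)\,dt$. This holds for intervals, and therefore for all bounded Borel sets.

By (1), $\int_0^\infty v(y)\bar G(y)\,dy=G(T_c)$. Since $\Delta_+=\Delta+\Delta_-$, it follows from (16) that

$$\begin{aligned}I_{\Delta_+}(J)&=I_{\Delta_+}(J\setminus E)+I_\Delta(J\cap E)+I_{\Delta_-}(J\cap E)\\&\le\int_{J\setminus E}G(T_c)(r-c)_+\,dt+\int_{J\cap E}\big[r-c+G(T_c)(r-c)_-\big]dt\\&=\int_J\big[(r-c)_+-\bar G(T_c)\,d_c\big]dt.\end{aligned}$$

Also $\int\Delta_+g\,ds\ge(m-c)_+$. Now (17) with $f=\Delta_+$ gives (15) with the plus sign. The other sign follows from $S_c^-=S_c^+-cT_c+x$ and $x'=m-r$. ∎

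Integrating (15) against $dc/c$ produces an entropy. Define

$$\Phi_\theta(z)=z\log\frac z{c_\theta}-z+c_\theta=\int_0^{c_\theta}(z-c)_-\frac{dc}c+\int_{c_\theta}^\infty(z-c)_+\frac{dc}c,$$

$$\Gamma(z,b)=\int_b^z(z-c)\,e^{-1/c}\,\frac{dc}c,\qquad S_\theta=\int_{1/U_\theta(\infty)}^{c_\theta}S_c^-\frac{dc}c+\int_{c_\theta}^1S_c^+\frac{dc}c.$$

For $b>0$, the function $\Gamma(\cdot,b)$ is convex and nonnegative on $[0,\infty)$, and it vanishes only at $z=b$.

Let $q(t)\ge0$ be the relative entropy of the probability measure $m_\theta(t)\rho(d\theta)/w(t)$ with respect to $c_\theta\rho(d\theta)$. Our Lyapunov function is

$$V(t)=Q(t)+\int S_\theta(t)\,d\rho,\qquad Q(t)=\int_{\psi(t)}^tw(s)q(s)\,ds.$$

**Lemma 5.4.** *The function $V$ is nonnegative and bounded. For $t_1<t_2$,*

$$V(t_2)+\int_{t_1}^{t_2}\!\int\Gamma(r_\theta,b_\theta)\,d\rho\,dt\le V(t_1).\tag{18}$$

*Proof.* We first bound $S_\theta$. If $c>c_\theta$, then $T_c<1$ and $S_c^+\le cT_c=T_c/U(T_c)\le c_\theta$.

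If $c<c_\theta$, we use $1-a_c\le cU(y)$. For $y<T_c$ this holds because $U(T_c)-U(T_c-y)\le U(y)$ by concavity, and for $y\ge T_c$ because $cU(y)\ge1$. Since $\Delta_-\le(1-a_c)\mathbf 1\{y<L\}$, (3) gives $S_c^-\le cL$. Hence

$$S_\theta\le c_\theta\big(L+\log(1/c_\theta)\big),$$

which is $\rho$-integrable by (9).

Next, (14) and the definition of $q$ give

$$\begin{aligned}\int\Phi_\theta(m_\theta(t))\,d\rho&=w(t)\,q(t)+\chi(w(t)),\\ \int\Phi_\theta(r_\theta(t))\,d\rho&=w(t)\,q(\psi(t))+\chi(w(t)),\end{aligned}\tag{19}$$

where $\chi(z)=z\log z-z+1\ge0$. For $z\in[0,1]$ we have $\Phi_\theta(z)\le z\log(1/c_\theta)+c_\theta$. By Lemma 5.2,

$$F_\theta(t):=\int_{\psi(t)}^t\Phi_\theta(m_\theta(s))\,ds\le(L+1)\,c_\theta\big(1+\log(1/c_\theta)\big).\tag{20}$$

Thus $Q\le\int F_\theta\,d\rho$ is bounded, and so is $V$. It also follows that $wq$ and $\chi(w)$ are locally integrable.

By (3), $\bar G(T_c)\ge e^{-1/c}$, so (15) remains true with $e^{-1/c}$ in place of $\bar G(T_c)$. In this form it extends to two further ranges of $c$.

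* For $c\ge1$ it holds with the plus sign and $S_c^+=0$, because $(m-c)_+=0$ and $d_c=(r-c)_+$.
* For $c<1/U(\infty)=\bar G(\infty)$ it holds with the minus sign and $S_c^-=0$, because $(m-c)_-=0$ by Lemma 5.2 and $d_c=(r-c)_-$.

Integrate against $dc/c$, using the minus sign for $c<c_\theta$ and the plus sign for $c>c_\theta$. This gives

$$S_\theta(t_2)+\int_{t_1}^{t_2}\big[\Phi_\theta(m_\theta)+\Gamma(r_\theta,b_\theta)\big]dt\le S_\theta(t_1)+\int_{t_1}^{t_2}\Phi_\theta(r_\theta)\,dt.$$

Finally, integrate over $\theta$. By (19) and the substitution $s=\psi(t)$,

$$\int_{t_1}^{t_2}\!\int\big[\Phi_\theta(r_\theta)-\Phi_\theta(m_\theta)\big]d\rho\,dt=\int_{\psi(t_1)}^{\psi(t_2)}wq\,ds-\int_{t_1}^{t_2}wq\,ds=Q(t_1)-Q(t_2).$$

This proves (18). ∎

*Proof of Proposition 5.1.* We show that $V(t)\to0$ as $t\to-\infty$. All limits below are taken in this direction.

By Lemma 5.4, $\int_{\mathbb R}\Gamma(r_\theta,b_\theta)\,dt<\infty$ for a.e. $\theta$. Fix such a $\theta$ and a small $\delta>0$. By convexity and compactness, there is a $\kappa$ such that $|z-b|\le\delta+\kappa\Gamma(z,b)$ for all $z\ge0$ and $b\in[1/U_\theta(L),1]$. Hence

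$$\int_{t-L}^{t+L}|r_\theta-b_\theta|\,ds\to0.\tag{21}$$

The left side is at most a constant times $c_\theta$. Indeed, $b_\theta\le c_\theta/\epsilon$ by (2), and Lemma 5.2 gives

$$\int_{t-L}^{t+L}r_\theta\,ds\le\int_{t-2L}^{t+L}m_\theta\,ds\le\lceil3L/\epsilon\rceil(L+1)c_\theta.$$

Let $k(y)=\int U_\theta(y)^{-1}d\rho$. This function is continuous and nonincreasing on $(0,\infty)$. Moreover $k(1)=1$, and $yk(y)$ is strictly increasing by Lemma 2.1. Since $\int r_\theta\,d\rho=w$ and $\int b_\theta\,d\rho=k(\tau)$, dominated convergence in (21) yields $\int_{t-L}^{t+L}|w-k(\tau)|\,ds\to0$. By (11),

$$\int_{t-\tau(t)}^tk(\tau(s))\,ds\to1.\tag{22}$$

Let $\tau^*=\limsup\tau(t)$ and $\tau_*=\liminf\tau(t)$. Along a sequence on which $\tau(t)\to\tau^*$, (22) gives $\tau^*k(\tau^*)\le1$. Similarly $\tau_*k(\tau_*)\ge1$. Hence $\tau(t)\to1$.

It follows that the integrals of $|r_\theta-c_\theta|$ and of $|w-1|$ over $[t-L,t+L]$ tend to zero. By (14),

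$$\int_{\psi(t)}^t|m_\theta-c_\theta w|\,ds=\int_t^{\varphi(t)}|r_\theta-c_\theta w|\,ds\to0.$$

So $\int_{\psi(t)}^t|m_\theta-c_\theta|\,ds\to0$. Since $\Phi_\theta$ is continuous on $[0,1]$ and vanishes at $c_\theta$, we get $F_\theta(t)\to0$. Then $Q(t)\to0$ by (20) and dominated convergence.

The same limits, inserted in (12), give $\int|a(s,t)-a^*(s,t)|\,ds\to0$, where $a^*(s,t)=c_\theta U(1-y)\mathbf 1\{y<1\}$. Since $\log U$ is concave, $U(T-y)/U(T)$ is nondecreasing in $T>y$. Thus $a_c\le a^*$ for $c>c_\theta$, and $a_c\ge a^*$ for $c<c_\theta$. Each integrand in the definition of $S_\theta(t)$ therefore tends to zero. The bounds in the proof of Lemma 5.4 justify dominated convergence in $c$ and $\theta$, and we conclude that $V(t)\to0$.

Letting $t_1\to-\infty$ in (18) now shows that $r_\theta=b_\theta$ a.e. Hence $w=k(\tau)$ a.e., and the left side of (22) equals $1$ for every $t$. Repeating the argument after (22) with $\sup\tau$ and $\inf\tau$ gives $\tau\equiv1$. Then $w=k(1)=1$ a.e. ∎

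## 6 Convergence to the Fluid Model

We now prove Proposition 4.1 by showing that every limit of the rescaled cache is a fluid path.

Rescaled inter-request distributions may lose mass to $0$ or to $\infty$. We therefore take $\Theta$ to be the set of possibly defective cdfs $G$ on $[0,\infty)$ with $G(0)<1$ whose renewal function is concave on $[0,\infty)$. We give $\Theta$ the vague topology and put $\Theta_B=\{\theta:U_\theta(1)\le B\}$. The next lemma is proved in Appendix A.

**Lemma 6.1.** *Each $\Theta_B$ is compact. The map $\theta\mapsto U_\theta(1)$ is continuous, and $\theta\mapsto U_\theta(dy)$ is vaguely continuous. In particular, $\Theta$ is a locally compact separable metrizable space.*

### 6.1 Proof of Proposition 4.1

Suppose the proposition fails for some $\delta$ and $y=y_0$. Then, along a subsequence, there are initial states, times $t_n$ with $t_n/T_n\to\infty$, indices $i_n$ and realizations of $N_{n,i_n}$ for which the conditional probability in (8) exceeds $\delta$.

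Freeze these realizations. Shift and rescale time so that $t_n=0$ and $T_n=1$. The starting time of the cache now tends to $-\infty$. Let $\theta_i\in\Theta$ be the rescaled cdf of content $i$, and put $k_i=K_{n,i}(1)=\lambda_i/U_i(1)$. A primed sum omits $i_n$.

**Step 1: the distribution of types.** Put $\pi_n=C^{-1}\sum'_ik_i\delta_{\theta_i}$. Its total mass tends to one, and (P) gives $\pi_n(\Theta\setminus\Theta_B)\le A/\log B$. Along a subsequence, $\pi_n$ therefore converges weakly to a probability measure $\pi$ with $\int\log U_\theta(1)\,d\pi\le A$. It follows that

$$\rho_n:=C^{-1}{\sum_i}'\lambda_i\delta_{\theta_i}\to\rho:=U_\theta(1)\,\pi\quad\text{vaguely},$$

and $\rho$ satisfies (9).

**Step 2: bounds on the miss count.** Concavity and $U_i(0)=1$ give $U_i(1/2)\ge(1+U_i(1))/2$ and $U_i(2)\le2U_i(1)-1$. Hence

$$K_{n,i}(1/2)\le k_i\Big(1-\frac1{2U_i(1)}\Big),\qquad K_{n,i}(2)\ge k_i\Big(1+\frac1{2U_i(1)}\Big).$$

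By (P), the contents with $U_i(1)\le e^{2A}$ carry at least half of $\sum_ik_i=C$. With $\eta=e^{-2A}/4$, we obtain $K_n(1/2)\le(1-\eta)C$ and $K_n(2)\ge(1+\eta)C$.

Put $\epsilon=\eta/8$. By (4),

$$\sum_i\hat G_i(2\epsilon)\le(1+4\epsilon)K_n(1/2)\le(1-\eta/2)C,\qquad\sum_i\hat G_i(2)\ge(1+\eta)C,\qquad\hat G_i(\epsilon)\le2k_i.$$

The frozen content changes $Y$ by at most one. By Chebyshev's inequality, for fixed integers $j$ and $B\ge2$, each of the following events has probability tending to one:

* (a) $Y(j\epsilon,(j+2)\epsilon]\le(1-\eta/4)C$;
* (b) $Y(2j,2j+2]\ge(1+\eta/2)C$;
* (c) at most $3AC/\log B$ contents with $\theta_i\notin\Theta_B$ are requested in $(j\epsilon,(j+1)\epsilon]$.

Put $L=2\lceil2/\eta\rceil+4$. In a range of time where (a) and (b) hold, (F2) has two consequences. Every interval of length $\epsilon$ contains at most $(1-\eta/4)C$ misses, and at most one for each content. Every interval of length $L$ contains more than $C$ misses.

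**Step 3: laws of large numbers.** Define the random measures

$$\nu_n=\frac1C{\sum_i}'\sum_{t\in N_i}\delta_{(\theta_i,t)},\qquad\mu_n=\frac1C{\sum_i}'\sum_{s\in M_i}\delta_{(\theta_i,s)},\qquad\Pi_n=\frac1C{\sum_i}'\sum_{s\in M_i}\ \sum_{t\in N_i,\ t\ge s}\delta_{(\theta_i,s,t-s)}.$$

We claim that, for continuous compactly supported test functions $f$,

$$\int f\,d\nu_n-\iint f\,d\rho_n\,dt\to0,\qquad\int f\,d\Pi_n-\iint f(\theta,s,y)\,U_\theta(dy)\,d\mu_n\to0\tag{23}$$

in mean square.

For the second limit, suppose $f$ is supported in $\Theta_B\times[-D,D]\times[0,D]$. The difference equals $C^{-1}\sum'_iZ_i$, where

$$Z_i=\sum_{s\in M_i}\xi_i(s),\qquad\xi_i(s)=\sum_{t\in N_i,\ t\ge s}f(\theta_i,s,t-s)-\int f(\theta_i,s,y)\,U_i(dy).$$

We have $Z_i=0$ unless $\theta_i\in\Theta_B$. With $X=N_i[-D,2D]$, we also have $|Z_i|\le\|f\|_\infty X(X+U_i(D))$. The renewal property gives

$$\mathbb E[X(X-1)\cdots(X-l+1)]\le l!\,3D\lambda_i\,U_i(3D)^{l-1}.$$

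By (2), $\mathbb EZ_i^2\le\kappa\lambda_i$, where $\kappa$ depends only on $f$, $B$ and $D$.

For $i\ne j$, split $Z_iZ_j$ according to which of the two misses comes later. Let $s'$ be the $l$-th request for $j$ after the cache starts. Condition on the initial state, on $N_j$ up to $s'$, and on the whole of every other request process. This determines whether $s'$ is a miss, and it determines $\sum_{s\in M_i,\,s<s'}\xi_i(s)$. On the other hand, $\xi_j(s')$ has conditional mean zero. Summing over $l$, and then exchanging $i$ and $j$, gives $\mathbb EZ_iZ_j=0$.

Since $\sum_{\theta_i\in\Theta_B}\lambda_i\le BC$, the mean square is $O(1/C)$. The first limit in (23) concerns a centered sum of independent terms and follows from the same moment bound.

**Step 4: passage to the limit.** Fix countable families of test functions that determine vague convergence. Steps 2 and 3 then supply countably many conditions, each of which holds with probability tending to one. By a diagonal argument, we can choose for each large $n$ one outcome in the event

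$$|M_n(0,y_0]/C-y_0|>\delta\tag{24}$$

such that, along these outcomes, (23) holds for all the chosen test functions and each instance of (a), (b), (c) holds eventually. The rest of the proof concerns this deterministic sequence.

We have $\mu_n\le\nu_n$ and $\nu_n\to\rho\otimes dt$ vaguely. Along a subsequence, therefore,

$$\mu_n\to\mu=m_\theta(t)\,\rho(d\theta)\,dt\quad\text{vaguely},\qquad 0\le m_\theta\le1.$$

By (c) and the bound of one miss per content in an interval of length $\epsilon$, no mass escapes in the variable $\theta$. The frozen content has a bounded number of misses in each bounded interval. Hence

$$M_n(s,t]/C\to W(s,t]:=\mu(\Theta\times(s,t]).$$

The convergence is locally uniform, because the limit is continuous and the functions are monotone.

Put $\psi(t)=\sup\{s\le t:W(s,t]\ge1\}$. Then $\psi$ is nondecreasing and satisfies (11). By Step 2, $\epsilon\le t-\psi(t)\le L$.

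Once the initial copies have left, (F1) shows that for each request for $i$ at time $t$ there is exactly one miss $s\le t$ of $i$ with $M_n(s,t]<C$. So for continuous compactly supported $f$ and large $n$,

$$\int f\,d\nu_n=\int f(\theta,s+y)\,\mathbf 1\{M_n(s,s+y]<C\}\,d\Pi_n.\tag{25}$$

The integrand vanishes for $y\ge L$. By (23) and Lemma 6.1, $\Pi_n\to\mu(d\theta,ds)\,U_\theta(dy)$ vaguely.

The closed set $\{W(s,s+y]=1\}$ is null for this limit measure. Indeed, it does not meet $\{y=0\}$, the measure $U_\theta$ has a density $u_\theta$ on $(0,\infty)$, and for each fixed $t=s+y$ the set $\{s:W(s,t]=1\}$ is $W$-null. Off this set, the indicator in (25) converges locally uniformly. Passing to the limit in (25) gives

$$U_\theta(0)\,m_\theta(t)+\int_{\psi(t)}^tm_\theta(s)u_\theta(t-s)\,ds=1\quad\text{for a.e. }(\theta,t).$$

It remains to remove a possible atom of $G_\theta$ at zero. The function $U_\theta/U_\theta(0)$ is the renewal function of $(G_\theta-G_\theta(0))/(1-G_\theta(0))$. Replace $U_\theta$, $m_\theta$ and $\rho$ by $U_\theta/U_\theta(0)$, $U_\theta(0)m_\theta$ and $\rho/U_\theta(0)$, respectively. This preserves $W$, (9) and (11), and it turns the last display into (10). In particular, the new $m_\theta$ is at most one a.e.

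We have obtained a fluid path. Proposition 5.1 gives $W(0,y_0]=y_0$, which contradicts (24). ∎

## 7 Failure under General Stationary Requests

Without concavity, (7) need not determine a prediction. Suppose that all inter-request times are i.i.d. uniform on $[0.99,1.01]$ and that $C_n=3n/4$. Then $3/4$, $3/2$ and $9/4$ all solve (7), and they predict hit probabilities $0$, $1/2$ and $2/3$.

We now show that the approximation can fail even when the characteristic time is unique. Cyclic requests are a familiar source of anomalous FIFO behavior [1, 8], and we use a randomized version of them. For requests that are not renewal, $K_n(T)$ and $H_{n,i}^{\rm TTL}(T)$ denote the long-run mean occupancy and the hit probabilities of the TTL cache without reset.

Let $n=501\nu$ and $C_n=225\nu$ for an integer $\nu$, and let $\epsilon=10^{-3}$. There are three classes of contents.

| Class | Number of contents | Period $P_i$ |
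|---|---|---|
| 1 | $100\nu$ | $1$ |
| 2 | $400\nu$ | $4$ |
| 3 | $\nu$ | $1.55$ |

Content $i$ is requested at the times $P_i(k+\alpha_i+\epsilon\xi_{i,k})$, $k\in\mathbb Z$, where all $\alpha_i$ and $\xi_{i,k}$ are independent and uniform on $(0,1)$.

These processes are independent, stationary and ergodic. Their inter-request distributions belong to one scale family with a continuous density. The popularities differ by a factor of at most four, and $C_n/n$ is a constant below $1/2$. Thus conditions (C1), (R4) and (P1) of [12] hold, and the TTL approximation for LRU is asymptotically exact for every content.

**Proposition 7.1.** *For these requests, the equation $K_n(T)=C_n$ has a unique solution $T_n$. The TTL hit probabilities of the three classes at $T_n$ are $1/2$, $0$ and $0$. In an initially empty FIFO cache, the hit probabilities of classes 1 and 2 converge to $1/2$ and $0$ as $\nu\to\infty$, whereas that of class 3 has lower limit at least $0.12$.*

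Class 3 receives a fixed fraction of the requests, so Result 3 follows.

*Proof.* We first solve $K_n(T)=C_n$. The mean occupancy is $T$ times the miss rate.

* For $T\le1.001$, we have $K_n(T)\le\Lambda_nT<201\nu$.
* For $1.001<T<1.548$, class 1 misses on every second request and the other classes always miss. So $K_n(T)=(150+1/1.55)\nu T$, which has the root $T_n\approx1.494$.
* For $1.548\le T<1.999$, we have $K_n(T)\ge150\nu T>232\nu$.
* For $T\ge1.999$, a class 1 content is present at least a fraction $T/(T+1.001)>0.66$ of the time. For class 2 the fraction is $T/4$ if $T<3.996$, and at least $T/(T+4.004)$ otherwise, so it exceeds $0.49$. Thus $K_n(T)>262\nu$.

This proves the claims about the TTL cache.

By the Glivenko–Cantelli theorem, with probability tending to one, the empirical distribution of the phases $\alpha_i$ in each class is within $\epsilon$ of the uniform distribution on every arc of $\mathbb R/\mathbb Z$. We work on this event. A class of $n'$ contents with period $P$ then makes $n'|I|/P$ requests in any interval $I$, up to an error of $2\epsilon n'$.

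An interval of length $1.001$ contains fewer than $202\nu$ requests. So every copy stays in the FIFO cache longer than $1.001$.

We claim that every copy stays less than $1.999$. Otherwise, let $s$ be the insertion time of the first copy that does not, and put $I=(s,s+1.999)$. Every hit before the end of $I$ is on a copy younger than $1.999$. Up to that time class 2 has no hits, and each class 1 hit directly follows a miss of the same content. So each class 1 content has at most one hit in $I$, and

$$M_n(I)\ge(199.9-0.2-100)\nu+(199.9-0.8)\nu>C_n.$$

This contradicts (F1).

Consequently, class 2 always misses, and each class 1 content alternates forever between misses and hits. Since the cache starts empty, a class 1 content with $\alpha_i\le1-\epsilon$ misses only in the intervals $(2j,2j+1)$, $j\geq 0$. There are at most $0.2\nu$ other class 1 contents.

Consider a class 3 request at a time $s\in[2j+\frac12,2j+1]$, and let $s'$ be the next request for the same content. The interval $[s,s']$ contains $[2j+1,2j+2]$ and has length at most $1.552$. Counting misses class by class,

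$$M_n(s,s')\le(55.2+0.4+0.2)\nu+(155.2+0.8)\nu+1.1\nu<C_n.$$

So at least one of the requests at $s$ and $s'$ is a hit.

For each $j$ there are at least $0.32\nu$ such requests $s$, and each hit is counted at most twice. Class 3 makes $2\nu/1.55$ requests per two units of time in the long run. Its hit ratio is therefore at least $0.16\times1.55/2>0.12$. By symmetry, all class 3 contents have the same hit probability. ∎

## 8 Conclusions

We showed that the TTL approximation for FIFO is asymptotically exact under independent renewal requests with concave renewal functions. For the aggregate hit probability this requires only a large cache. For individual contents we also assumed the logarithmic moment condition (P). Unlike LRU, FIFO needs an assumption on the temporal structure of the requests: under nearly periodic stationary requests, a cold start can cause oscillations that never decay.

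Several questions remain. The passage to the fluid limit uses compactness and gives no rate of convergence. The example of Proposition 7.1 is neither renewal nor mixing, and we do not know whether the approximation can fail for mixing renewal requests with a unique characteristic time. It would also be useful to have analogues of Lemma 5.3 for CLOCK-like policies [18] and for networks of FIFO caches.

## A Concave Renewal Functions

*Proof of Lemma 2.1.* The function $U$ is concave, nondecreasing and right-continuous, with $U(0)=1$. This gives its integral representation, (2), and the strict monotonicity of $t/U(t)$. As measures, $dG\le u\,dt$, so $G$ has a density. The identities (1) are the renewal equations.

Since $\bar G$ is nonincreasing, the second identity in (1) gives $1\ge\bar G(t)U(t)$. Since $u$ is nonincreasing, the first gives

$$g(t)\le u(t)-u(t)G(t)=u(t)\bar G(t)\quad\text{a.e.}$$

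Hence $e^{U}\bar G$ is nondecreasing, and (3) follows.

Integrating the second identity in (1) gives

$$t=\int_0^t\bar G(z)\,U(t-z)\,dz.$$

Taking $t=\ell$ and $t=\ell+y$ yields the two inequalities in (4). ∎

*Proof of Lemma 6.1.* The set of subprobability measures on $[0,\infty)$ is compact and metrizable in the vague topology. Let $G_j\in\Theta$ converge to such a measure $G$. The Laplace–Stieltjes transforms then satisfy $\tilde G_j(z)\to\tilde G(z)$ for $z>0$.

If $G(0)<1$, then $\tilde U_j=1/(1-\tilde G_j)$ converges to $\tilde U=1/(1-\tilde G)$. By the continuity theorem, $U_j\to U$ at every continuity point of $U$, and the associated measures converge vaguely. Thus $U$ is concave on a dense set and, by right-continuity, on $[0,\infty)$. So $G\in\Theta$. Moreover $U$ is continuous at $1$, so $U_j(1)\to U(1)$. This proves the continuity statements.

For compactness, suppose that all $G_j$ lie in $\Theta_B$. Concavity gives $U_j(y)\le B(1+y)$, and so

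$$\tilde U_j(1)=\int_0^\infty e^{-y}U_j(y)\,dy\le2B.$$

Hence $G(0)\le\tilde G(1)\le1-1/(2B)<1$. By the preceding paragraph, $G\in\Theta_B$. ∎
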